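# Quadratic Lower Bounds for Minimizing Discrete Convex Functions with Linear Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Hayashi, and Nagano gave a polynomial algorithm for minimizing the convex extension of an L$^\natural$-convex function under one linear inequality, and left open the case of several inequalities. We show that for functions on $\{0,\dots,K\}^n$ and at most $n$ inequalities with positive coefficients, every randomized algorithm must evaluate the function at $\Omega(n^2\log(K+1))$ lattice points. For $K\ge n$ this is optimal up to a constant factor among problems whose optimal solution is unique and has a known common denominator at most $n^2K$, a class that contains our hard instances. We also treat submodular set functions on $n$ elements. Deciding whether a base polyhedron has a point satisfying $m$ given inequalities, where $2\le m\le n$, requires $\Omega(mn)$ evaluations. Deciding whether three base polyhedra have a common real point requires $\Omega(n^2)$ evaluations. The hard functions take exponentially large integer values of polynomial bit length.

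## 1. Introduction

L$^\natural$-convex functions [14] extend submodular set functions to the integer lattice. Fujishige, Hayashi, and Nagano [7] minimized the convex extension of such a function under one linear inequality by a binary search for a Lagrange multiplier. They pointed out that this approach does not carry over to several inequalities. A general cutting-plane method does solve that problem in polynomial time [9], but it spends about $n$ function evaluations on each cut. The question is whether discrete convexity allows anything better.

Little is known about lower bounds. Without constraints, a submodular set function can be minimized with $O(n^2\log n)$ evaluations [5, 11], and the best published lower bound is $\Omega(n\log n)$, for deterministic algorithms [3]. Deterministic algorithms need $\binom n2$ evaluations if the empty set and the whole set are excluded [8]. Nearly quadratic lower bounds have recently been obtained for general convex functions and bodies [12, 15], but they do not apply to submodular functions. For linear constraints we know of no bound beyond the unconstrained ones.

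We prove the following bounds for randomized algorithms with unlimited computation.

1. Minimizing the extension of an L$^\natural$-convex function on $\{0,\dots,K\}^n$ under at most $n$ inequalities with positive coefficients needs $\Omega(n^2\log(K+1))$ evaluations (Theorem 4.5). For $K\ge n$, a cutting-plane method attains this bound whenever the optimal solution is unique and has a known denominator at most $n^2K$, as it does in our instances (Theorem 4.6).
2. For submodular set functions, $m$ such inequalities with coefficients of $O(n)$ bits force $\Omega(mn)$ evaluations, for every $m$ between an absolute constant and $n$ (Theorem 5.1).
3. Testing whether a base polyhedron has a point satisfying $m$ given inequalities needs $\Omega(mn)$ evaluations for $2\le m\le n$ (Theorem 5.2). For $m=1$ the greedy algorithm needs only $n$.
4. Testing whether three base polyhedra have a common real point needs $\Omega(n^2)$ evaluations, even if two of them are known (Theorem 5.3). For two base polyhedra the test is one submodular function minimization [6].

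The hard functions have exponentially large values of polynomial bit length. We obtain no new bound for unconstrained minimization.

The idea is as follows. Linear constraints can force many variables to take distinct fractional values that depend linearly on the other variables. A slope of the objective in a feasible direction is then a linear combination of many function values. We randomize these values so that a small constant fraction of them says almost nothing about the slope. Each slope determines one binary digit of the optimal solution, and the values that hide the next digit can be read only at points whose earlier digits are correct.

Layers at geometrically decreasing scales were used for submodular functions in [1, 3]. Spreading each stage over many summands is familiar from lower bounds for finite sums [17]. Our way of hiding a slope combines secret sharing by linear codes [13] with noise of the kind used in differential privacy [4].

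Section 2 states the problem. Section 3 proves a lower bound for a search problem on a binary tree. Section 4 embeds that problem in an L$^\natural$-convex function and gives the matching algorithm. Section 5 treats few constraints and base polyhedra.

## 2. Definitions and Problem Description

Let $E$ be a set of $n$ elements. We write $\chi_e$ for a unit vector, $\mathbf 1$ for the all-one vector, $|x|=\sum_e x(e)$, and $\Delta_ef(z)=f(z+\chi_e)-f(z)$. A function on an integer box is submodular if and only if $\Delta_e\Delta_{e'}f\le0$ for all $e\ne e'$.

A function $f:\mathbf Z^E\to\mathbf R\cup\{+\infty\}$ is *L$^\natural$-convex* if $(z_0,z)\mapsto f(z-z_0\mathbf 1)$ is submodular on $\mathbf Z\times\mathbf Z^E$. Throughout, $\mathrm{dom}f$ is a known full-dimensional box in $\{0,\dots,K\}^E$. For $K=1$ the L$^\natural$-convex functions are the submodular set functions. The extension

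$$\hat f(x)=\int_0^1 f(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta\qquad(x\in\mathrm{Conv}(\mathrm{dom}f))\tag{2.1}$$

is convex, and $n+1$ values of $f$ give its value and a subgradient at any point [6, 14]. If $|f|\le M$ on $\mathrm{dom}f$, then (2.1) shows that $\hat f$ is $2M$-Lipschitz in the $\ell_1$-norm. We consider the following problem.

$$\begin{array}{lll}(P):&\text{Minimize}&\hat f(x)\\&\text{subject to}&\langle w_i,x\rangle\le\beta_i\quad(i=1,\dots,m),\\&&x\in\mathrm{Conv}(\mathrm{dom}f).\end{array}\tag{2.2}$$

An inequality is a *budget constraint* if $w_i$ is a positive integral vector and $\beta_i$ is an integer.

An algorithm knows the constraints and may evaluate $f$ at lattice points. It may be randomized, and must be correct with probability at least $2/3$ on every instance. Its cost is the worst-case number of evaluations.

In the *sign problem* the optimal value is promised to be at least $1$ or at most $-1$, and we must decide which. A feasible solution with additive error less than $1$ solves the sign problem after $n+1$ more evaluations. So our lower bounds for the sign problem also hold for finding such a solution.

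**Lemma 2.1**: *Let $f$ be submodular on an integer box. Suppose that $\Delta_ef(z')\ge\Delta_ef(z)$ whenever both sides are defined and $z'(e)=z(e)+1$. Then $f$, extended by $+\infty$, is L$^\natural$-convex.*

(Proof) Let $[z]$ be the point of the box nearest to $z$, and put $C=2\max|f|$. The map $z\mapsto[z]$ preserves $\vee$ and $\wedge$, so $g(z)=f([z])+C\|z-[z]\|_1$ is submodular on $\mathbf Z^E$. The increment $\Delta_eg$ equals $-C$ below the range of coordinate $e$, lies in $[-C,C]$ inside it, and equals $C$ above it. Together with the hypothesis, this gives $\Delta_eg(z+\mathbf 1)\ge\Delta_eg(z)$ for all $z$. Hence all mixed second differences of $(z_0,z)\mapsto g(z-z_0\mathbf 1)$ are nonpositive, and $g$ is L$^\natural$-convex. Adding the indicator function of the box preserves L$^\natural$-convexity. □

## 3. A Search Problem on a Binary Tree

Fix positive integers $T$, $k$, and $q$. A *node* is a word over $\{+,-\}$ of length at most $T$, and a *leaf* is a word of length $T$. We write $v|s$ for the prefix of $v$ of length $s$.

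Each node $v$ carries a random pair $(\tau_v,\xi_v)$, where $\tau_v$ is a uniform sign and $\xi_v\in\mathbf Z^k$. Pairs at different nodes are independent. We call the family of these pairs the *data*. We assume that every pair is *$q$-hiding*: for any set of at most $q$ components of $\xi_v$ and any values of those components, the probabilities of the values given $\tau_v=+$ and given $\tau_v=-$ differ by a factor of at most $\exp(1/10)$.

The *true path* $v_0,\dots,v_T$ starts at the empty word and follows the signs, so that $v_{s+1}=v_s\tau_{v_s}$. A *query* is a leaf $v$ together with an index $j\le k$. Its answer consists of the numbers $\xi_{v|s}(j)$ for $s=0,\dots,T$. The task is to guess $\tau_{v_T}$.

**Lemma 3.1**: *An algorithm making at most $Q$ queries guesses $\tau_{v_T}$ with probability at most $0.53+5Q/(qT)$.*

(Proof) We may assume that the algorithm is deterministic. A query *passes through* every prefix of its leaf. Call a node *open* if at least $q$ queries pass through it during the run.

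Fix a node $v$ and condition on the data at all other nodes. This determines whether $v$ is on the true path. Run the algorithm until it halts, or until it has asked, but not yet received the answer to, its $q$th query through $v$. Each possible history of this truncated run is the event that fewer than $q$ specified components of $\xi_v$ have specified values. So, given the history, each value of $\tau_v$ has probability between $0.47$ and $0.53$.

Applying this to the leaves, we see that the probability that $v_T$ is not open and the guess is correct is at most $0.53$.

Call an open non-leaf node $v$ *wasteful* if at least half of the first $q$ queries through $v$ pass through the child other than $v\tau_v$. When the $q$th query has been asked, one of the two children has received at least half of them. Hence

$$\Pr[v\text{ is on the true path and wasteful}]\ge0.47\Pr[v\text{ is on the true path and open}].$$

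If $v_T$ is open, so are $v_0,\dots,v_{T-1}$. Summing over $v$, we find that the expected number of wasteful nodes on the true path is at least $0.47\,T\Pr[v_T\text{ is open}]$. A query leaves the true path at most once, so there are at most $2Q/q$ such nodes. Therefore $\Pr[v_T\text{ is open}]\le5Q/(qT)$. □

We next construct hiding pairs whose vectors encode affine functions.

**Lemma 3.2**: *There is an absolute constant $\varepsilon\in(0,1/2)$ with the following property. If $r\ge1$ and $q=\lfloor\varepsilon k\rfloor\ge r+1$, then there is a $k\times r$ matrix $R$ with entries $\pm1$ such that, after deleting any $q$ or fewer rows, the smallest singular value of $\bar R=(\mathbf 1,R)$ is at least $1$.*

(Proof) Take a $k\times(r+1)$ matrix of independent uniform signs and delete $q$ fixed rows. By [16, Theorem 4.6.1], for an absolute constant $C$ the smallest singular value is at least $\sqrt{k-q}-C(\sqrt{r+1}+t)$ with probability at least $1-2\exp(-t^2)$. Put $t=\sqrt k/(4C)$. For small $\varepsilon$ the bound is at least $(1/\sqrt2-1/2)\sqrt k\ge1$, since $k\ge2/\varepsilon$. Also $2\binom kq\exp(-t^2)<1$ for small $\varepsilon$. So some matrix works for all choices of rows. Multiply each of its rows by its first entry. □

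From now on $k,q,r,R$ are as in Lemma 3.2, and $R_j$ is the $j$th row of $R$. For a positive integer $U$ put $\mathcal U=\{u\in\mathbf R^r\mid\|u\|_1\le U\}$ and

$$\gamma_j(u)=\frac1{2k}\Bigl(1+\frac{\langle R_j,u\rangle}U\Bigr),\qquad H=163k^2(k+T+6).\tag{3.1}$$

Note that $0\le\gamma_j\le1/k$ on $\mathcal U$.

**Lemma 3.3**: *Let $\phi_+$ and $\phi_-$ be affine functions on $\mathbf R^r$ with $|\phi_\pm|\le a$ on $\mathcal U$, where $a\ge1$. Then there is a $q$-hiding pair $(\tau,\xi)$ that always satisfies*

$$\Bigl|\sum_{j=1}^k\xi(j)\gamma_j(u)-\phi_\tau(u)\Bigr|\le\frac12\qquad(u\in\mathcal U)\tag{3.2}$$

*and for which $\Pr[\|\xi\|_1>Ha]\le\exp(-T-6)$.*

(Proof) Write $\phi_\pm(u)=\alpha_\pm(0)+\sum_i\alpha_\pm(i)u(i)/U$. All components of $\alpha_\pm$ lie in $[-a,a]$. A real vector $\xi$ satisfies $\sum_j\xi(j)\gamma_j=\phi_\pm$ if and only if $\bar R^\top\xi=2k\alpha_\pm$. By Lemma 3.2 these systems have solutions $\xi_\pm$ of Euclidean norm at most $\lambda=2k^{3/2}a$.

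Draw $\zeta$ from $\ker\bar R^\top$, independently of $\tau$, with density proportional to $\exp(-\|\zeta\|_2/(40\lambda))$. Let $\xi$ be $\xi_\tau+\zeta$ with each component rounded to a nearest integer. Then (3.2) holds, because $0\le\gamma_j\le1/k$.

Let $I$ be a set of at most $q$ indices. By Lemma 3.2 there is a vector $\delta$ that vanishes on $I$ and satisfies $\bar R^\top\delta=2k(\alpha_+-\alpha_-)$ and $\|\delta\|_2\le2\lambda$. The vector $\nu=\xi_+-\xi_--\delta$ lies in $\ker\bar R^\top$ and has norm at most $4\lambda$. Now $\xi_++\zeta$ and $\xi_-+\zeta+\nu$ agree on $I$, and translation by $\nu$ changes the density of $\zeta$ by a factor of at most $\exp(1/10)$. So the pair is $q$-hiding.

Finally, by scaling, the expectation of $\exp(\|\zeta\|_2/(80\lambda))$ is $2^{k-r-1}$. By Markov's inequality, $\|\zeta\|_2\le80\lambda(k+T+6)$ except with probability at most $\exp(-T-6)$. In that case $\|\xi\|_1\le81\sqrt k\,\lambda(k+T+6)+k/2\le Ha$. □

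## 4. The Quadratic Lower Bound

### 4.1. Decoders

We first describe the part of the construction that turns slopes into digits. It does not depend on the data.

Let $A$ be a set of $d$ elements and put $Z=\{0,\dots,K\}^A$. A *step* is a pair $(e,p)$ with $e\in A$ and $1\le p\le K$. It represents the move of coordinate $e$ from $p-1$ to $p$. It *separates* $z$ and $z'$ if exactly one of $z(e)$ and $z'(e)$ is at least $p$.

A *decoder* of depth $T$ consists of the following objects.

- A *level* in $\{1,\dots,T\}$ for each step. We write $\mathrm{lev}(z,z')$ for the least level of a step separating $z$ and $z'$, with $\mathrm{lev}(z,z)=+\infty$.
- A leaf $\omega(z)$ for each $z\in Z$, and a point $z^v\in Z$ with $\omega(z^v)=v$ for each leaf $v$.
- A linear map $u:\mathbf R^A\to\mathbf R^r$ with integer coefficients, and a positive integer $U$ with $u(Z)\subseteq\mathcal U$.
- Integer-valued submodular functions $\kappa_1,\dots,\kappa_T$ on $Z$ with $|\kappa_s|\le4U$.
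- For each nonempty node $v$, an affine function $\ell_v$ on $\mathbf R^r$ with $|\ell_v|\le4U$ on $\mathcal U$.

We require three conditions.

(D1) If $\mathrm{lev}(z,z')>s$, then $\omega(z)|s=\omega(z')|s$. The converse holds when $z$ and $z'$ are both of the form $z^v$.

(D2) For each leaf $v$, the difference $\kappa_s(z)-\ell_{v|s}(u(z))$ is $0$ if $\mathrm{lev}(z,z^v)>s$, and is at least $1$ if $\mathrm{lev}(z,z^v)=s$.

(D3) Let $z'(e)=z(e)+1=p<K$, and let $s$ be the smaller of the levels of $(e,p)$ and $(e,p+1)$. Then $\Delta_e\kappa_t(z')-\Delta_e\kappa_t(z)$ is $0$ for $t<s$ and is at least $1$ for $t=s$.

**The digit decoder.** Let $K=2^h-1$, $T=dh$, $r=d$, $u(x)=x$, and $U=dK$. Let $\omega(z)$ be the concatenation of the $h$-digit binary expansions of the components of $z$, most significant digit first, with $+$ for $1$ and $-$ for $0$. This is a bijection, so it determines $z^v$. The level of a step is the first position of the word that the step changes. Then $\mathrm{lev}(z,z')$ is the first position at which $\omega(z)$ and $\omega(z')$ differ, which gives (D1).

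Suppose that position $s$ holds a digit of coordinate $e$. The first $s-1$ letters of a word $v$ confine that coordinate to an interval of integers. Let $\mu_s(v)$ be the midpoint of this interval, which is half an odd integer. Define

$$\kappa_s(z)=2\,|z(e)-\mu_s(\omega(z))|,\qquad\ell_v(u)=2\,v(s)\,(u(e)-\mu_s(v))\tag{4.1}$$

for nodes $v$ of length $s$, where the letter $v(s)$ is read as $\pm1$. The function $\kappa_s$ depends on one coordinate, so it is submodular. The bounds $4U$ are clear.

The difference in (D2) is $0$ in the first case and $4|z(e)-\mu_s(v)|\ge2$ in the second. In (D3), for $t<s$, the function $\kappa_t$ is affine in coordinate $e$ on $\{p-1,p,p+1\}$. For $t=s$ the relevant midpoint is $p\pm\frac12$ at all three points, and the difference equals $2$.

### 4.2. Construction of the function

Fix a decoder. Let $\pi_s(z)$ be the number of steps $(e,p)$ of level at most $s$ with $p\le z(e)$. Thus $\pi_0=0$ and $0\le\pi_s\le dK$. By (D1), $\pi_s(z^v)$ depends only on $v|s$, and we denote it by $\pi(v|s)$. Put

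$$G=10HU(dK+k)^2,\qquad c_s=(20G)^{T+2-s},\qquad b_s=10HUc_{s+1}.\tag{4.2}$$

We shall use the estimate

$$G\sum_{t=s+1}^{T+1}c_t\le\frac{c_s}{19}.\tag{4.3}$$

For each node $v$, of length $s$ say, choose $(\tau_v,\xi_v)$ by Lemma 3.3 with $a=5Uc_{s+1}$ and

$$\phi_\pm=\begin{cases}b_{s+1}\,\pi(v\pm)^2-c_{s+1}\,\ell_{v\pm}&\text{if }s<T,\\ \pm c_{T+1}&\text{if }s=T.\end{cases}\tag{4.4}$$

Here $v+$ and $v-$ are the children of $v$. The bound $a$ is valid because $b_{s+1}(dK)^2\le Gc_{s+2}\le c_{s+1}$.

Call the data *good* if $\|\xi_v\|_1\le b_s/2$ for every $s$ and every node $v$ of length $s$. There are fewer than $2^{T+1}$ nodes, so the data are good with probability at least $0.995$.

For $z\in Z$ and $y\in\{0,1\}^{2k}$ define

$$J_s(z,y)=\sum_{j=1}^k\xi_{\omega(z)|s}(j)\bigl(y(2j-1)-y(2j)\bigr)-b_s\,\pi_s(z)\bigl(\pi_s(z)+|y|-k\bigr),\tag{4.5}$$

$$F(z,y)=\sum_{s=1}^Tc_s\kappa_s(z)+\sum_{s=0}^TJ_s(z,y).\tag{4.6}$$

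Let $\bar y(i)=\max_{i'\ge i}y(i')$, so that $\bar y$ is the least nonincreasing vector above $y$. Our function is

$$f(z,y)=F(z,\bar y)+c_0(|\bar y|-|y|).\tag{4.7}$$

It is integer-valued. A nonincreasing $0$-$1$ vector has at most one index $j$ with $\bar y(2j-1)\ne\bar y(2j)$. Hence *one query of Section 3 suffices to evaluate $f$ at any point.*

We restrict the pair $(x,y)$ by the linear equations $y=y^x$, where

$$y^x(2j-1)=1-\frac{2j-1}{2k}+\frac{\gamma_j(u(x))}2,\qquad y^x(2j)=1-\frac{2j-1}{2k}-\frac{\gamma_j(u(x))}2.\tag{4.8}$$

For $x\in[0,K]^A$ the vector $y^x$ is nonincreasing, lies in $[0,1]^{2k}$, and satisfies $|y^x|=k$. Put $\Phi(x)=\hat f(x,y^x)$.

### 4.3. Validity of the construction

Suppose that the data are good. Then

$$|J_s|\le Gc_{s+1},\qquad|c_s\kappa_s|\le Gc_s,\qquad|c_s\ell_v|\le Gc_s\ \text{ on }\mathcal U.\tag{4.9}$$

By (4.3) we have $2\max|F|\le c_0$, and so $|f|\le M$ for $M=(2k+1)c_0$. By (D1), a step of level greater than $s$ never changes $J_s$.

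**Lemma 4.1**: *For good data, $f$ is L$^\natural$-convex.*

(Proof) We first show that each $J_s$ is submodular. It is affine in $y$, so we need only consider mixed differences that involve a step of $z$, and we may assume that the steps involved have level at most $s$.

For one step of $z$ and one coordinate of $y$, the first term of (4.5) contributes at most $b_s$ and the second contributes $-b_s$. For steps in two different coordinates of $z$, the first term contributes at most $2b_s$ and the second contributes $-2b_s$. Thus $J_s$ is submodular, and hence so is $F$.

The function $F(z,y)+c_0|y|$ is submodular and nondecreasing in $y$. Moreover $\overline{y\vee y'}=\bar y\vee\bar y'$ and $\overline{y\wedge y'}\le\bar y\wedge\bar y'$. It follows that $F(z,\bar y)+c_0|\bar y|$ is submodular. Hence $f$ is submodular.

It remains to check the second hypothesis of Lemma 2.1. It is vacuous for the coordinates of $y$. Let $z,z',e,s$ be as in (D3), let $y$ and $y'$ be arbitrary, and consider

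$$\Delta_ef(z',y')-\Delta_ef(z,y)=\Delta_eF(z',\bar y')-\Delta_eF(z,\bar y).$$

The terms $c_t\kappa_t$ and $J_t$ with $t<s$ contribute nothing. The term $c_s\kappa_s$ contributes at least $c_s$. By (4.9) and (4.3), the remaining terms contribute at least $-8c_s/19$. So the difference is positive. □

**Lemma 4.2**: *For good data, $\Phi$ has the unique minimizer $z^*=z^{v_T}$ on $[0,K]^A$, and*

$$|\Phi(z^*)-\tau_{v_T}c_{T+1}|\le(T+1)/2.$$

*In particular, the minimum has sign $\tau_{v_T}$ and absolute value at least $1$.*

(Proof) Consider the affine function

$$\Lambda(x,y)=\sum_{s=1}^Tc_s\ell_{v_s}(u(x))+\sum_{s=0}^TJ_s(z^*,y).$$

By (D2), $F(z^*,y)=\Lambda(z^*,y)$. Let $z\ne z^*$ and $s=\mathrm{lev}(z,z^*)$. In $F(z,y)-\Lambda(z,y)$ all terms with index below $s$ cancel. So (D2), (4.9), and (4.3) give

$$F(z,y)-\Lambda(z,y)\ge c_s-\frac{4c_s}{19}\ge T+2.\tag{4.10}$$

Now let $x\in[0,K]^A$. For $0\le\theta<1$ the vector $\lfloor y^x+\theta\mathbf 1\rfloor$ is nonincreasing, so $f$ agrees with $F$ at all points used in (2.1). The set of $\theta$ with $\lfloor x+\theta\mathbf 1\rfloor\ne z^*$ has measure at least $\delta(x)=\min\{1,\|x-z^*\|_\infty\}$. Since (2.1) reproduces affine functions, we obtain

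$$\Phi(x)\ge\Lambda(x,y^x)+(T+2)\,\delta(x),\tag{4.11}$$

with equality at $x=z^*$.

By (4.8),

$$J_s(z^*,y^x)=\sum_j\xi_{v_s}(j)\gamma_j(u(x))-b_s\pi_s(z^*)^2.$$

Substitute (3.2) and (4.4). The functions $\ell_{v_s}$ cancel, and the squares telescope because $\pi_0=0$. What remains is

$$\Lambda(x,y^x)=\tau_{v_T}c_{T+1}+\eta(x),$$

where $\eta$ is affine and $|\eta|\le(T+1)/2$ on $[0,K]^A$. This bound implies

$$|\eta(x)-\eta(z^*)|\le(T+1)\|x-z^*\|_\infty/K\le(T+1)\,\delta(x).$$

With (4.11) we get $\Phi(x)\ge\Phi(z^*)+\delta(x)$. The last assertion holds because $c_{T+1}=20G$. □

**Proposition 4.3**: *An algorithm that determines the sign of $\min\Phi$ for all good data needs at least $qT/40$ evaluations of $f$.*

(Proof) Suppose that it uses at most $Q$ evaluations. Run it on the function (4.7) for random data, answering each evaluation by one query. If the data are not good, stop it before it exceeds $Q$ evaluations. By Lemma 4.2 it guesses $\tau_{v_T}$ with probability at least $0.995\cdot2/3>0.66$. Lemma 3.1 gives $5Q/(qT)>0.13$. □

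We now replace the equations (4.8) by budget constraints.

**Lemma 4.4**: *Let $n\ge d+2k+1$. There are $2k+1$ budget constraints in $n$ variables and an integral affine function $g$, all independent of the data, with the following property. For good data, Problem $(P)$ for $f+g$ has optimal value $\min\Phi$ and a unique optimal solution. The coefficients of the constraints are at most $\max\{4kU+U+1,(U+1)dK\}$, and every component of the optimal solution has denominator dividing $4kU$ or $dK$.*

(Proof) Add a variable $x_0\in[0,1]$ on which $f$ does not depend, and put

$$\sigma_0=dK+k-|x|-|y|-dKx_0,$$

$$\sigma_i=4kU\bigl(y^x(i)-y(i)\bigr)+(U+1)\sigma_0\qquad(i=1,\dots,2k).$$

These affine functions are integral. The coefficient of $x(e)$ in $4kUy^x(i)$ has absolute value at most $U$, so every variable has a negative coefficient in every $\sigma_i$. Hence the inequalities $\sigma_i\ge0$ $(i=0,\dots,2k)$ are budget constraints, and their coefficients obey the stated bound.

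Let $\sigma=\sum_{i=0}^{2k}\sigma_i$ and $g=3M\sigma$. At a feasible point we have

$$\|y-y^x\|_1\le\frac{\sum_{i\ge1}\sigma_i+2k(U+1)\sigma_0}{4kU}\le\sigma.$$

Since $\hat f$ is $2M$-Lipschitz, the objective value is at least $\Phi(x)+M\sigma$. For each $x\in[0,K]^A$ exactly one feasible point has $\sigma=0$, namely $y=y^x$ and $x_0=1-|x|/(dK)$, and its value is $\Phi(x)$. The assertions now follow from Lemma 4.2.

If more variables are needed, give each of them the range $[0,1]$, coefficient $1$ in every constraint, and cost $1$. They vanish in any optimal solution. □

### 4.4. The lower bound and a matching algorithm

**Theorem 4.5**: *For all sufficiently large $n$ and all $K\ge1$ there is a system of at most $n$ budget constraints in $n$ variables, with coefficients at most $(nK)^2$, for which the sign problem requires*

$$\Omega\bigl(n^2\log(K+1)\bigr)$$

*evaluations. This holds even if $f$ has integer values of $O(n\log(K+1)\log(nK))$ bits, and $(P)$ has a unique optimal solution $x^*$ with $Dx^*$ integral for a known positive integer $D\le n^2K$.*

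(Proof) Put $h=\lfloor\log_2(K+1)\rfloor$ and replace $K$ by $2^h-1$. Take $k=\lfloor n/3\rfloor$, $q=\lfloor\varepsilon k\rfloor$, and the digit decoder with $d=q-1$. Then $d+2k+1\le n$ and $qT=qdh=\Omega(n^2h)$. Apply Lemma 4.1, Proposition 4.3, and Lemma 4.4.

Since $U=dK$ and $4kd\le n^2/2$, the coefficients are at most $(nK)^2$, and we may take $D=4kdK$. Since $G=(nK)^{O(1)}$, we have $\log M=O(nh\log(nK))$. □

The next upper bound is essentially that of Jiang [11] for convex functions with integral minimizers. We include a short proof. It counts evaluations only and makes no claim about running time.

**Theorem 4.6**: *Suppose that $n\ge2$ and that $(P)$ has a unique optimal solution $x^*$, with $Dx^*$ integral for a known positive integer $D$. Then a deterministic algorithm finds $x^*$ with $O(n^2\log(nKD))$ evaluations. Consequently, for $K\ge n$ and $D\le n^2K$, the worst-case complexity of this class of problems is $\Theta(n^2\log K)$.*

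(Proof) For a $j$-dimensional polytope $C$ with vertices in the lattice $D^{-1}\mathbf Z^E$, let $\mathrm{Vol}(C)$ be $j!$ times its volume relative to the lattice in its affine hull. This is a positive integer. It is monotone under inclusion even when the dimension drops, because forming a pyramid with a lattice apex multiplies it by a positive integer.

Maintain such a polytope $C$ containing $x^*$, starting with $\mathrm{Conv}(\mathrm{dom} f)$. Let $x$ be its centroid. If $x$ is infeasible, let $g$ be the normal of a violated constraint. Otherwise let $g$ be a subgradient of $\hat f$ at $x$. In both cases $\langle g,x^*-x\rangle<0$ unless $x=x^*$. So if $g$ is constant on $C$, we return $x$. Otherwise we replace $C$ by the convex hull of its lattice points $x'$ with $\langle g,x'-x\rangle\le0$.

By Grünbaum's theorem [10], a halfspace whose boundary passes through the centroid contains at most a fraction $1-1/\mathrm e$ of the volume. Hence each iteration lowers the dimension of $C$ or multiplies $\mathrm{Vol}(C)$ by at most $1-1/\mathrm e$. Initially $\mathrm{Vol}(C)\le n!(KD)^n$. So there are $O(n\log(nKD))$ iterations, each using at most $n+1$ evaluations. The last assertion follows with Theorem 4.5. □

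## 5. Extensions and Related Problems

In this section $K=1$, so that $f$ is a submodular set function and $\hat f$ is its Lovász extension.

### 5.1. Few constraints

The digit decoder needs more constraints than there are elements of $A$. The following decoder has $r=1$ and removes this restriction. It reads many digits from one slope, in the spirit of Carstensen's parametric examples [2].

**The scalar decoder.** Let $A=\{s^+,s^-\mid s=1,\dots,T\}$, and give the steps of $s^+$ and $s^-$ level $s$. The $s$th letter of $\omega(z)$ is $+$ if and only if $z(s^+)=1$. The point $z^v$ has $(z^v(s^+),z^v(s^-))=(1,0)$ if $v(s)=+$, and $(0,1)$ otherwise. Put

$$U=3^T,\qquad\eta_s=3^{T-s},\qquad u(x)=\sum_{s=1}^T\eta_s\bigl(x(s^+)-x(s^-)\bigr).$$

Let $S_s^\pm(z)=\sum_{t>s}\eta_tz(t^\pm)$, so that $0\le2S_s^\pm\le\eta_s-1$. For nodes $v$ of length $s$ define

$$\kappa_s(z)=\bigl(1-2z(s^-)\bigr)S_s^+(z)+\bigl(1-2z(s^+)\bigr)S_s^-(z),$$

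$$\ell_v(u)=v(s)\Bigl(u-\sum_{t\le s}\eta_tv(t)\Bigr).$$

The function $\kappa_s$ is submodular, and the bounds $4U$ hold. Condition (D1) is clear and (D3) is vacuous.

To check (D2), let $v$ be a leaf with $\mathrm{lev}(z,z^v)\ge s$. By symmetry assume $v(s)=+$. Then

$$\kappa_s(z)-\ell_{v|s}(u(z))=\bigl(1-z(s^+)\bigr)(\eta_s+2S_s^-)+z(s^-)(\eta_s-2S_s^+).$$

This is $0$ if $(z(s^+),z(s^-))=(1,0)$, and at least $1$ otherwise.

**Theorem 5.1**: *There is an absolute constant $m_0$ such that for $m_0\le m\le n$ some system of at most $m$ budget constraints makes the sign problem for submodular set functions on $n$ elements require $\Omega(mn)$ evaluations. The coefficients have $O(n)$ bits, and the functions have integer values of $O(n^2)$ bits.*

(Proof) Use the scalar decoder with $T=\lfloor n/8\rfloor$ and $k=\lfloor m/4\rfloor$. For large $m$ we have $q\ge2$, $2k+1\le m$, and $d+2k+1\le n$. Apply Lemma 4.1, Proposition 4.3, and Lemma 4.4, noting that $G=2^{O(n)}$. □

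### 5.2. Base polyhedra with side constraints

For a submodular function $\rho$ on a set $E'$ with $\rho(\emptyset)=0$, the *base polyhedron* is

$$\mathrm B(\rho)=\{p\in\mathbf R^{E'}\mid p(X)\le\rho(X)\ (X\subseteq E'),\ p(E')=\rho(E')\}.$$

The Lovász extension $\hat\rho$ on $\mathbf R^{E'}$ is the support function of $\mathrm B(\rho)$ [6]. In what follows a base polyhedron is given by an evaluation oracle for $\rho$.

Take either decoder with $K=1$, and good data. Regard $f$ as a set function on $A\cup\{1,\dots,2k\}$. Form $E'$ by adding an element $o$, and define

$$\rho(X)=\begin{cases}f(X\setminus\{o\})&\text{if }o\in X,\\ f(X)-f(\emptyset)+3M|X\cap A|&\text{if }o\notin X.\end{cases}\tag{5.1}$$

This function is submodular. The value $f(\emptyset)$ does not depend on the data, so one evaluation of $f$ gives one of $\rho$. Extend (4.8) to all $x\in\mathbf R^A$, and define vectors in $\mathbf R^{E'}$ by

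$$g_0=(\mathbf 0,y^{\mathbf 0},1),\qquad g_e=(\chi_e,\,y^{\chi_e}-y^{\mathbf 0},\,0)\quad(e\in A).$$

We claim that $\min\Phi\ge0$ if and only if the system

$$p\in\mathrm B(\rho),\qquad\langle g_i,p\rangle\ge0\quad(i\in A\cup\{0\})\tag{5.2}$$

has a solution.

Let $f_0=f-f(\emptyset)$, and let $\hat f_0$ be its Lovász extension on the whole space. For $x\ge\mathbf 0$ we have $g_0+\sum_ex(e)g_e=(x,y^x,1)$ and

$$\hat\rho(x,y^x,1)=\hat f_0(x,y^x)+f(\emptyset)+3M\sum_{e\in A}\max\{x(e)-1,0\}.$$

The function $\hat f_0$ is $2M$-Lipschitz in the $\ell_1$-norm, and $\|y^x-y^{x'}\|_1\le\|x-x'\|_1/2$. Hence $\hat\rho(x,y^x,1)\ge\Phi(x\wedge\mathbf 1)$, with equality when $x\le\mathbf 1$. By homogeneity and continuity, $\min\Phi\ge0$ if and only if $\hat\rho\ge0$ on the convex hull of the vectors $g_i$. By the minimax theorem, the minimum of $\hat\rho$ on this hull is $\max_{p\in\mathrm B(\rho)}\min_i\langle g_i,p\rangle$. This proves the claim.

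**Theorem 5.2**: *For all sufficiently large $n$ and $2\le m\le n$, there is a system of at most $m$ linear inequalities in $n$ variables, with integer coefficients of absolute value at most $n^2$, such that deciding whether $\mathrm B(\rho)$ contains a solution requires $\Omega(mn)$ evaluations of $\rho$. The hard functions have integer values of $O(m\log n)$ bits.*

(Proof) Use the digit decoder with $K=1$, $k=\lfloor n/3\rfloor$, and $T=d=\min\{m-1,q-1\}$. Multiply the $d+1$ inequalities in (5.2) by $4kd$ to make them integral. Pad the ground set with elements on which neither $\rho$ nor the inequalities depend. By the claim and Proposition 4.3, at least $qd/40=\Omega(mn)$ evaluations are needed. □

### 5.3. Three base polyhedra

The last result involves no explicit side constraints.

**Theorem 5.3**: *Deciding whether three base polyhedra in $\mathbf R^n$ have a common point requires $\Omega(n^2)$ evaluations. This holds even if two of the polyhedra are known and all three submodular functions have integer values of $O(n^2)$ bits.*

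(Proof) Use the scalar decoder with $k=T=N$. By Proposition 4.3, deciding (5.2) requires $\Omega(N^2)$ evaluations. The value $\rho(E')$ does not depend on the data. After adding one element that occurs in no inequality and contributes a modular term to $\rho$, we may assume that $\rho(E')=0$.

We first make the inequalities sparse. Introduce variables $\lambda_0,\dots,\lambda_T$ and $P_0,\dots,P_{2k}$ by

$$4k\lambda_0=\sum_{j=1}^kR_j\bigl(p(2j-1)-p(2j)\bigr),\qquad\lambda_{s-1}=3\lambda_s,$$

$$P_0=0,\qquad P_i=P_{i-1}+p(i).$$

Since $y^{\mathbf 0}(i)=1-(2i-1)/(4k)$, the inequalities in (5.2) become

$$p(s^+)+\lambda_s\ge0,\qquad p(s^-)-\lambda_s\ge0,\qquad4k\,p(o)+\sum_{i=1}^{2k}(P_{i-1}+P_i)\ge0.$$

Add nonnegative slack variables. We obtain homogeneous equations with integer coefficients whose absolute values sum to $O(N)$. Every variable is determined by $p$, and is bounded on $\mathrm B(\rho)$ by a known integer $L=2^{O(N^2)}$.

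For each variable $\nu$, let $h$ be the sum of the absolute values of its coefficients. Create elements $\nu_1,\dots,\nu_{2h+1}$, whose intended values are $\nu,-\nu,\nu,\dots$ in this order. If $\nu$ is a component of $p$, identify $\nu_1$ with the corresponding element of $E'$. Add one more element $\infty$, and call the resulting set $E''$. It has $O(N)$ elements.

Among $\nu_2,\dots,\nu_{2h+1}$ there are $h$ copies of each sign. So every equation can be written as "the sum over a block is zero", with pairwise disjoint blocks that avoid the elements $\nu_1$. Define three partitions.

- $\Pi_1$ partitions $E''\setminus E'$ into these blocks and one remaining block.
- $\Pi_2$ partitions $E''$ into the pairs $\{\nu_{2i-1},\nu_{2i}\}$ and one remaining block.
- $\Pi_3$ partitions $E''$ into the pairs $\{\nu_{2i},\nu_{2i+1}\}$ and one remaining block.

Each remaining block contains $\infty$. Put $l(\nu_1)=0$ for the slack variables, and $l(e)=-|E''|L$ for all other elements $e$. Let $\mathrm B_i$ be the set of vectors on the ground set of $\Pi_i$ that are at least $l$ and have sum zero on each block of $\Pi_i$. It is the base polyhedron of the known submodular function

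$$X\mapsto l(X)-\sum_{S\in\Pi_i,\ S\cap X\ne\emptyset}l(S).$$

Consider the base polyhedra $\mathrm B(\rho)\times\mathrm B_1$, $\mathrm B_2$, and $\mathrm B_3$. At a common point, $\mathrm B_2$ and $\mathrm B_3$ force the copies to have their intended values. The equations and the nonnegativity of the slacks then give a solution of (5.2).

Conversely, given a solution of (5.2), assign the intended values and choose the component at $\infty$ to make the total sum zero. Because $\rho(E')=0$, each remaining block also has sum zero. So we get a common point.

Choose $N$ to be a small constant multiple of $n$, and pad the ground set with elements fixed at zero. □

## 6. Concluding Remarks

For $K\ge n$, and for problems with a unique optimal solution of known denominator at most $n^2K$, minimizing an L$^\natural$-convex function under linear inequalities takes $\Theta(n^2\log K)$ evaluations. On this class, discrete convexity gives no saving over a cutting-plane method that computes a new subgradient for every cut. For submodular set functions our bounds on the same class differ by a factor of $O(\log n)$.

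Several questions remain. Theorem 4.6 uses the bound on the denominator, and we have no matching upper bound for arbitrary constraints or for the problems of Section 5. Our proofs use exponentially large function values, and give no superlinear bound for polynomially bounded functions or for a constant number of constraints. They also do not cover M$^\natural$-convex functions given by their own evaluation oracle.
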